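\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\newcommand{\CC}{\mathsf{CC}}
\newcommand{\IS}{\mathsf{IS}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EX}{\mathbf{E}}

\title{Two Rounds Suffice for Optimal Graph Reconstruction\\ by Counting Connected Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\CC$-query to a hidden graph returns the number of connected components induced by a chosen set of vertices. Black, Mazumdar, Saha and Xu showed that adaptively reconstructing an $n$-node graph, given an upper bound $m$ on its number of edges, takes $\Theta(\frac{m\log n}{\log m})$ such queries. They asked how many rounds of adaptivity this bound requires.

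We determine the bounded-error randomized query complexity of the problem for every number of rounds. Our main result is that \emph{two} rounds match full adaptivity: a polynomial time two-round algorithm makes $O(\frac{m\log n}{\log m})$ queries in expectation and errs with probability $O(1/m)$. With one round, the complexity is $\Theta(\min(m,n)^2+\frac{m\log n}{\log m})$. We also show that if the second round only checks pairs of vertices, then $\Omega(m\log\log m)$ queries are needed for $n\ge m$. Our algorithm instead does its learning in the second round, and uses a Ruzsa--Szemer\'edi type construction to certify in advance that the answers can be decoded.
\end{abstract}

\section{Introduction}

In graph reconstruction, an algorithm knows the vertex set of a graph $G=(V,E)$ and must find $E$ by questioning an oracle. Two resources matter. One is the number of queries. The other is the number of \emph{rounds}, where the queries of a round are all fixed before any of them is answered. For graphs with $n$ nodes and at most $m$ edges, the two classical oracles trade these resources differently.

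\begin{itemize}\itemsep0em
\item \emph{Additive queries} count the edges of an induced subgraph $G[S]$. The optimal bound $\Theta(\frac{m\log(n^2/m)}{\log m})$ is already attained in one round \cite{CK10}.
\item \emph{Independent set ($\IS$) queries} report whether $G[S]$ has an edge. Here $O(m\log n)$ queries suffice \cite{AC08}. Abasi and Bshouty \cite{AB19} achieve this in three rounds and achieve $O(m^{4/3}\log n)$ in two. They show that one round costs $\Theta(m^2\log n)$ when $n$ is large compared to $m$.
\end{itemize}

\paragraph{Rounds of Connected Component Count Queries.}
Black, Mazumdar, Saha and Xu \cite{BMSX25} introduced the oracle that returns the number $\CC(S)$ of connected components of $G[S]$. They proved that its adaptive query complexity is $\Theta(\frac{m\log n}{\log m})$, and that one round requires $\Omega(n^2)$ queries even for $m=O(n)$. They also gave a two-round algorithm with $O(m\log n+n\log^2n)$ queries. Their first open question has two parts: to find the least number of rounds in which $O(\frac{m\log n}{\log m})$ queries suffice, and to find the query complexity of two rounds. We answer both.

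\subsection{Results}

Throughout, the algorithm is given $V$ and an upper bound $m$ on $|E|$, where $2\le m\le\binom n2$.

\begin{theorem}[Two Round Algorithm]\label{thm:two}
There is a randomized polynomial time algorithm with two rounds of adaptivity that reconstructs any $n$-node graph with at most $m$ edges with probability at least $1-\frac1{10m}$, and makes $O(\frac{m\log n}{\log m})$ $\CC$-queries in expectation.
\end{theorem}

This matches the lower bound of \cite{BMSX25} for fully adaptive algorithms. For $m=\Theta(n)$ it lowers the two-round bound from $O(n\log^2n)$ to $O(n)$. For $m=\poly\log n$ the improvement is exponential. Truncating the algorithm makes the query bound hold in the worst case, with success probability $0.9$. A majority vote over $O(\frac{\log n}{\log m})$ parallel copies gives error $1/\poly(n)$ with $O(m+n)$ expected queries.

We also settle the remaining case of a single round.

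\begin{theorem}[Non-Adaptive Algorithm]\label{thm:one}
There is a randomized polynomial time non-adaptive algorithm that reconstructs any $n$-node graph with at most $m$ edges with probability at least $0.9$, and makes $O(\min(m,n)^2+\frac{m\log n}{\log m})$ $\CC$-queries.
\end{theorem}

Unlike for $\IS$-queries, the term $m^2$ is not multiplied by $\log n$. Together with the lower bounds of \cite{BMSX25}, the two theorems give the whole trade-off between rounds and queries.

\begin{corollary}[Rounds versus Queries]\label{cor:all}
Let $2\le m<\binom n2$. The optimal expected number of $\CC$-queries for reconstruction in $R$ rounds with success probability $2/3$ is
\[
\Theta\Big(\min(m,n)^2+\frac{m\log n}{\log m}\Big)\ \text{ if }R=1,
\qquad\qquad
\Theta\Big(\frac{m\log n}{\log m}\Big)\ \text{ if }R\ge2 .
\]
\end{corollary}

A standard way to design a two-round algorithm, familiar from group testing, is to find a short list of candidates and then test each one. This cannot give Theorem~\ref{thm:two}, whose bound is $O(m)$ when $n=\poly(m)$.

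\begin{theorem}[Checking Pairs Is Not Enough]\label{thm:pairs}
Let $n\ge m$. A two-round algorithm with success probability $2/3$ whose second round only queries sets of size two needs $\Omega(m\log\log m)$ $\CC$-queries in expectation.
\end{theorem}

Our algorithms are Monte Carlo. Their constants are very large, and we have not tried to optimize them.

\paragraph{Paper Overview.}
Section~\ref{sec:prelim} collects three subroutines. Section~\ref{sec:two} proves Theorem~\ref{thm:two}, starting with an informal account in Section~\ref{sec:overview}. Section~\ref{sec:one} proves Theorem~\ref{thm:one}. Corollary~\ref{cor:all} and Theorem~\ref{thm:pairs} are proved in Section~\ref{sec:lb}.

\subsection{Other Related Works}

Harviainen and Parviainen \cite{HP25} study a stronger oracle that returns the components themselves. When $G$ is a disjoint union of cliques, $\CC$-queries are the rank or subset queries used for learning partitions \cite{CL24,BLMS24}. The round complexity of learning partitions is studied in \cite{BMS25,CDS26}.

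We use several known ideas. From \cite{BMSX25} we take the sampling of induced matchings, the doubly exponential degree classes, and the separate treatment of nearby and distant classes. Our ``boxes'' are a binary variant of the coordinate-flipping construction of Alon, Moitra and Sudakov \cite{AMS12}, which gives nearly complete Ruzsa--Szemer\'edi graphs \cite{RS78}. Our coin weighing routine combines Reed--Solomon syndromes with Lindstr\"om's M\"obius construction \cite{Lin71} (see also \cite{Bsh09}). The union bound in Claim~\ref{clm:local} follows the probabilistic approach to separating matrices \cite{GK00}. Peeling decoders come from coding theory \cite{Tan81,LMSS01}, and our error correction step is in the style of CountSketch \cite{CCF02}. Estimating degrees and sampling neighbors with bipartite independent set queries appears in \cite{AMM22}. We prove the versions that we need.

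\section{Preliminaries}\label{sec:prelim}

Logarithms are in base two. We write $N(\cdot)$ for neighborhoods, $\deg(v,U)$ for the number of neighbors of $v$ in $U$, and $e(S)$ for the number of edges of $G[S]$. A \emph{$p$-sample} of a set contains each element independently with probability $p$. Querying $S$ reveals its \emph{rank} $r(S)=|S|-\CC(S)$, the size of a spanning forest of $G[S]$. The following properties are immediate.

\begin{fact}\label{fact:rank}
\begin{enumerate}\itemsep0em
\item[(a)] The rank is monotone, and $r(S)\le e(S)$ with equality for forests. The graph $G[S]$ has at most $2r(S)$ non-isolated vertices, maximum degree at most $r(S)$, and at most $r(S)^2$ edges.
\item[(b)] Disjoint sets $S,T$ have no edge between them if and only if $r(S\cup T)=r(S)+r(T)$. We call these three queries a \emph{cut test}, and call the test \emph{negative} if there is no edge.
\item[(c)] For $v\notin S$, the difference $r(S\cup\{v\})-r(S)$ is the number of components of $G[S]$ that meet $N(v)$.
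\end{enumerate}
\end{fact}

In our algorithms we assume that $m$ exceeds a sufficiently large constant. For bounded $m$, both upper bounds follow from the non-adaptive algorithm of \cite{AB19}, which has error $1/\poly(n)$ and makes $O(m^2\log n)$ $\IS$-queries. Note also that $\log m\le2\log n$.

\subsection{Useful Subroutines}

\begin{lemma}[Coin Weighing]\label{lem:coin}
Let $\kappa$ be sufficiently large, and let $x\in\{0,\dots,\kappa^3\}^s$ be an unknown vector with at most $\kappa$ nonzero entries. There is a randomized non-adaptive algorithm that asks for $O(\kappa(1+\frac{\log s}{\log\kappa}))$ subset sums $\sum_{u\in X}x_u$, runs in time $\poly(s,\kappa)$, and finds $x$ with probability at least $1-\kappa^{-2}$.
\end{lemma}

\begin{proof}
Let $h=\lfloor\frac12\log\kappa\rfloor$. Create a bucket for every $I\subseteq[h]$ with $|I|\ge h/2$, and put each coordinate in a random bucket. There are at least $\sqrt\kappa/4$ buckets. By a Chernoff bound, with probability $1-\kappa^{-2}$ each receives at most $y=\lceil8\sqrt\kappa\rceil$ nonzero entries. Assume this.

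Fix $13$ distinct primes of order $\Theta(\kappa^{1/4})$, each at most $2^{h/2-1}$. Their product exceeds $\kappa^3$. For each such prime $P$, label the coordinates by distinct nonzero elements $\gamma_u$ of the smallest extension of $\mathbb F_P$ with more than $s$ elements. The sums $\sum_ux_u\gamma_u^j$ over a bucket, for $1\le j\le2y$, form a Reed--Solomon syndrome. They determine the entries of the bucket modulo $P$, and syndrome decoding finds these in polynomial time. Expand the sums in a basis over $\mathbb F_P$ and apply the Chinese remainder theorem. We obtain $O(y(1+\frac{\log s}{\log\kappa}))$ integer weight functions $c:[s]\to[0,2^{h/2-1}]$ such that the sums $\sum_uc(u)x_u$ over a bucket determine its entries.

We spend $2^h$ queries on each weight function $c$. For $u$ in bucket $I$, choose a family $\mathcal F_u$ of exactly $c(u)$ subsets of $I$ of even size. For every $J\subseteq[h]$, query the set $X_J$ of those $u$ whose bucket $I$ satisfies $J\cap I\in\mathcal F_u$. For a bucket $I$, consider
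\[
\sum_{J\subseteq I}(-1)^{|J|}\sum_{u\in X_J}x_u .
\]
If $u$ is in bucket $I$, the coefficient of $x_u$ is $c(u)$. If $u$ is in a bucket $I'\not\supseteq I$, the coefficient is zero, as is seen by toggling an element of $I\setminus I'$ in $J$. So we can decode the buckets in order of decreasing $|I|$, subtracting the known contributions of the buckets $I'\supsetneq I$. The query bound follows from $2^hy=O(\kappa)$.
\end{proof}

When its assumptions fail, the algorithm may output anything with at most $\kappa$ nonzero entries. The next lemma estimates the large degrees, and also how the neighbors of a high-degree vertex are divided among sets that are chosen later.

\begin{lemma}[Degree Profile]\label{lem:profile}
There is a non-adaptive polynomial time algorithm with $O(m^{0.9}\log n)$ $\CC$-queries for which the following hold with probability at least $1-m^{-2}$.
\begin{enumerate}\itemsep0em
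\item[(a)] It outputs numbers $d_v$ with $\deg(v)\le d_v\le\max(2m^{0.4},40\deg(v))$ for all $v\in V$.
\item[(b)] Given at most $m$ sets $U$ that depend only on $(d_u)_{u\in V}$, it outputs, for each $U$ and each $v$ with $d_v>2m^{0.4}$, a number $D(v,U)$ with $\deg(v,U)\le D(v,U)\le3\deg(v,U)+6d_vm^{-0.05}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d$ range over the powers of two in $[m^{0.4},40m]$, and put $q=d/m^{1.1}$. A \emph{$d$-trial} places each vertex independently in $S$ with probability $1/d$, in $T$ with probability $q$, and otherwise in neither. Conditioned on $v\in T$, the probability that some edge between $S$ and $T$ avoids $v$ is at most $2mq/d=2m^{-0.1}$.

For (a), run $\Theta(q^{-1}\log n)$ $d$-trials for each $d$, with a cut test on each. Given $v\in T$, the test is negative with probability at least $0.9$ if $\deg(v)\le d/20$, and at most $1/e$ if $\deg(v)>d$. Let $d_v$ be the least $d$ for which most trials with $v\in T$ are negative. By Chernoff bounds, (a) fails with probability at most $n^{-10}$. This costs $O(m^{0.7}\log n)$ queries.

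For (b), run $\lceil m^{0.2}/q\rceil$ further $d$-trials for each $d$. Name the vertices by $\lceil\log n\rceil$ bits. In each trial, for each bit position and each value, make a cut test between $T$ and the vertices of $S$ having that value in that position. These tests show whether $N(T)\cap S$ is a single vertex, and if so they identify it. We then say that the trial \emph{returns} this vertex. The cost is $O(m^{0.9}\log n)$.

Assume (a), fix $v$ and $U$, and let $d=d_v$. Given $v\in T$, the probability that $N(v)\cap S$ is a single vertex and that this vertex lies in $U$ is
\[
\rho=\frac{\deg(v,U)}d\Big(1-\frac1d\Big)^{\deg(v)-1}\in\Big[\frac{\deg(v,U)}{3d},\frac{\deg(v,U)}d\Big].
\]
The probability of returning a vertex of $U$ is within $2m^{-0.1}$ of $\rho$. Let $\hat\rho$ be the fraction of the $d$-trials with $v\in T$ that do so. By the Chernoff and Hoeffding bounds, $|\hat\rho-\rho|\le m^{-0.05}$ except with probability $\exp(-\Omega(m^{0.1}))$. Output $D(v,U)=3d(\hat\rho+m^{-0.05})$. Every relevant $v$ is non-isolated, so a union bound over at most $2m^2$ pairs $(v,U)$ finishes the proof.
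\end{proof}

\begin{lemma}[Peeling]\label{lem:peel}
Consider items with weights in $[0,W]$ and total weight at most $\tau B/50$, where $\tau\ge100W$. Each item joins two of $B$ bins, chosen uniformly and independently. As long as the remaining items of some nonempty bin have total weight at most $\tau$, remove these items from all bins. With probability at least $1-B^{-49}$, every item is removed.
\end{lemma}

\begin{proof}
Suppose the process stops with $x\ge1$ nonempty bins. Then the items that have both choices among these bins weigh more than $\tau x/2$. For a fixed set of $x$ bins, the expected weight of such items is at most $\tau x^2/(50B)$. By a Chernoff bound, the weight exceeds $\tau x/2$ with probability at most $(\frac{ex}{25B})^{\tau x/(2W)}\le(\frac x{9B})^{50x}$. There are at most $(9B/x)^x$ sets of $x$ bins, and $\sum_{x=1}^B(\frac x{9B})^{49x}\le B^{-49}$.
\end{proof}

\section{Algorithm Using Two Rounds of Adaptivity}\label{sec:two}

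\subsection{Technical Overview for the Two Round Algorithm}\label{sec:overview}

Suppose that $n=\poly(m)$, so the goal is $O(m)$ queries. A useful example is a random graph of density $1/\alpha$ on about $\sqrt{m\alpha}$ hidden vertices. It has entropy $\Theta(m\log\alpha)$, so an average query must yield $\Omega(\log\alpha)$ bits. This forces the size of the queries to depend on $\alpha$: small sets contain too few edges, and in large sets the hidden vertices are connected. There are about $\log\log m$ essentially different values of $\alpha$, and the first round cannot afford to learn the graph for all of them. Hence the second round must do most of the learning, with no later round to repair its mistakes.

\paragraph{Large scales.}
Suppose that $\alpha$ is at least a large power of $\log m$. Once degrees are known, we cover the pairs of vertices by random blocks, most of which induce matchings. Coin weighing then finds all but an $\alpha^{-\Omega(1)}$ fraction of the edges. The errors are so rare that $O(\log n)$ queries for each are affordable, and these queries can be asked in the same round.

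\paragraph{Small scales.}
Now think of $\alpha$ as a large constant or a slowly growing function. A typical pair lies in only $\poly(\alpha)$ useful queries. If these are chosen blindly, then some pairs will be joined by a longer path in every one of them. Such pairs are invisible. The first round must therefore \emph{certify} that the sets used later have small components. It must also spend a small fraction of $m$ per scale, so that the costs can be summed.

We split $V$ into about $\sqrt{m/\log\alpha}$ random groups and query the union of every two groups. Most of these unions, which we call pieces, have small rank. One piece has too few edges for coin weighing to help, so we want to query many mutually non-adjacent pieces together. Checking that pieces are non-adjacent seems as hard as learning the graph.

The solution is to reuse the same few checks for all pieces. Label the groups by binary strings, and only combine pieces $\{x,y\}$ and $\{x',y'\}$ with $x+y=x'+y'$ as integer vectors. Typically $x$ and $y$ differ in half of the coordinates, while $x$ and $x'$ differ in a quarter. So the pairs \emph{inside} pieces include almost all pairs of vertices, but the pairs \emph{across} combined pieces lie, with few exceptions, in a fixed polynomially small set. The first round examines that set at a fine resolution. We then delete the few vertices that might have an edge to another piece, and the rank becomes additive over the pieces. A peeling decoder handles the combinations that happen to contain too many edges.

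\paragraph{Final algorithm.}
We divide a general graph into degree classes. Edges between nearby classes are found as above. Edges between distant classes are found for one high-degree endpoint at a time, by a simpler version of the same procedures. The notion of a task lets us treat both cases together.

\subsection{Tasks, and a Subroutine for Large Scales}

Let $\beta_1$ be a sufficiently large constant power of $2^{3200}$, and let $\beta_{i+1}=\beta_i^2$. We choose $\beta_1$ first and then assume that $m$ is large in terms of it. Let $\ell$ be the first index with $\beta_\ell\ge m^{0.001}$, so that $\beta_\ell\le m^{0.002}$. We call $\beta_1,\dots,\beta_\ell$ the \emph{scales}. A scale is \emph{large} if it is at least $\log^{160}m$, and \emph{small} otherwise.

A \emph{task} of scale $\beta$ specifies a set $U\subseteq V$ and a number $M\le m$. It asks for a hidden family $F$ of $k$-element subsets of $U$, called \emph{targets}. It comes with a function $f$ on subsets of $U$ that can be evaluated by at most two $\CC$-queries. There are two types.
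\begin{itemize}\itemsep0em
\item \emph{Pair task ($k=2$).} The targets are the edges of $G[U]$, and $f(S)=r(S)$. We require $M\ge m/\log\beta$ and put $\Delta=\sqrt m/\beta$.
\item \emph{Star task ($k=1$).} A center $v\notin U$ is given. The targets are its neighbors in $U$, and $f(S)=r(S\cup\{v\})-r(S)$. We require $M\ge\sqrt m/\beta^{3/2}$ and put $\Delta=\sqrt m/\beta^2$.
\end{itemize}
If $\beta\ne\beta_\ell$, we also require $|U|\le80\beta^4\sqrt m$. The \emph{promise} of a task is that $|F|\le M$ and that all vertices of $U$ have degree at most $\Delta$ in $G$. For both types,
\begin{equation}\label{eq:task}
\Delta\le M^{1/k}/\sqrt\beta,\qquad M^{1/k}\ge m^{0.49},\qquad |U|\le\beta^6M^{1/k}\ \text{ if }\beta\ne\beta_\ell .
\end{equation}

Call $S\subseteq U$ \emph{clean} if every target contained in $S$ is a component of $G[S]$. Subsets of clean sets are clean. By Fact~\ref{fact:rank}, if $S$ is clean then $f(S)$ is the number of targets in $S$.

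\begin{claim}\label{clm:clean}
Let $1\le x\le\sqrt\beta$ and $p\le x/M^{1/k}$. Under the promise, a $p$-sample of $U$ is clean with probability $1-O(x^3/\sqrt\beta)$. The same holds conditioned on the sample containing a fixed $k$-set $z$.
\end{claim}

\begin{proof}
A set that is not clean contains a target and a further vertex adjacent to it. Together they form a connected set of $k+1$ vertices. At most $kM\Delta$ such sets avoid $z$, and they contribute probability at most $kM\Delta p^{k+1}\le kx^k\cdot p\Delta$. For $1\le j\le k$, only $O(\Delta^j)$ such sets meet $z$ and have $j$ vertices outside it, and they contribute $O((p\Delta)^j)$. Finally, $p\Delta\le x/\sqrt\beta\le1$ by \eqref{eq:task}.
\end{proof}

\begin{lemma}[Large Scales]\label{lem:large}
There is a non-adaptive polynomial time algorithm for tasks of large scale that makes $O(\frac{M\log n}{\log m})$ $\CC$-queries. Under the promise, it finds $F$ with probability at least $1-m^{-2}$.
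\end{lemma}

\begin{proof}
Put $t=\beta^{1/20}$ and $\sigma=22t^k$. Let $s=n$ if $\beta=\beta_\ell$, and $s=\beta^8$ otherwise. The algorithm has two independent steps, whose queries are asked together.

\emph{Step 1: an approximation.} Color $U$ uniformly at random with $g=\lceil M^{1/k}/t\rceil$ colors. A \emph{block} is a union of $k$ distinct color classes, so it is a $p$-sample with $p=k/g$ and $Mp^k\le4t^k$. A block is \emph{good} if it is clean and has at most $\sigma$ targets and at most $s$ vertices.

A block is good with probability $1-O(1/t)$, even conditioned on containing a given target $z$. Indeed, cleanness follows from Claim~\ref{clm:clean} with $x=2t$, and the size bound follows from \eqref{eq:task} and Markov's inequality. A clean block with more than $\sigma$ targets contains $j=20t^k$ disjoint targets that avoid $z$, which has probability at most $(Mp^k)^j/j!\le(e/5)^j$.

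We skip the blocks with more than $s$ vertices and treat the others with independent randomness. If $k=1$, we apply Lemma~\ref{lem:coin} with $\kappa=\sigma$ to find the targets in the block.

If $k=2$, let $A,A'$ be the two color classes. A good block induces a matching, so $r(X\cup T)-r(X)-r(T)$ counts the edges between any $X\subseteq A$ and $T\subseteq A'$. We find $A'\cap N(A)$ by Lemma~\ref{lem:coin} with $\kappa=\sigma$. We also draw five random partitions of $A'$ into $t$ parts, and find $A\cap N(T)$ for each part $T$ by Lemma~\ref{lem:coin} with $\kappa=44t$. In a good block, the following all hold with probability $1-O(1/t)$: every part has at most $44t$ vertices of $N(A)$, all the calls succeed, and no two vertices of $A'\cap N(A)$ share all five parts. (The last event fails with probability at most $\sigma^2/t^5$.) Then the partner of $u\in A'\cap N(A)$ is the only vertex of $A$ that lies in $N(T)$ for all five parts $T\ni u$. This gives the edges between $A$ and $A'$.

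Discard the output of a block unless it consists of at most $\sigma$ disjoint $k$-sets. Let $\hat F$ be the union of the remaining outputs. The step uses $O(g^kt^k(1+\frac{\log s}{\log t}))=O(\frac{M\log n}{\log m})$ queries.

Each target is missed with probability $O(1/t)$; for $k=2$ this includes the chance $1/g$ that its endpoints get the same color. Each of the at most $g^k$ blocks outputs a non-target with probability $O(1/t)$. Hence $\EX|F\triangle\hat F|=O(M/t)$. Let $\mathcal E$ be the event that $|F\triangle\hat F|\le M/\sqrt t$.

If $\beta=\beta_\ell$, then $\mathcal E$ has probability $1-m^{-\Omega(1)}$ by Markov's inequality. Otherwise we use McDiarmid's inequality. Recoloring a vertex changes $|F\triangle\hat F|$ by at most $4\sigma g^{k-1}$, and changing the random tape of a block changes it by at most $2\sigma$. By \eqref{eq:task}, the squares of these bounds sum to $O(\beta^7M^{2-1/k})$. So $\mathcal E$ fails with probability at most $\exp(-\Omega(M^{1/k}/\beta^8))\le\exp(-m^{0.4})$.

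\emph{Step 2: correction.} Let $p'=t^{1/8}/M^{1/k}$, and evaluate $f$ on $\Theta((p')^{-k}\log n)$ independent $p'$-samples of $U$. Since $t^{1/8}=\beta^{1/160}\ge\log m$, this takes $O(\frac{M\log n}{\log m})$ queries.

Fix an outcome of Step 1 in $\mathcal E$ and a $k$-set $z\subseteq U$. Condition on a sample $S$ containing $z$. The expected number of members of $F\triangle\hat F$ that lie in $S$ and avoid $z$ is at most $(p')^kM/\sqrt t\le t^{-1/4}$. For $k=2$, every vertex lies in at most $\Delta+g$ members of $F\cup\hat F$. So the expected number that lie in $S$ and meet $z$ in one vertex is at most $2(\Delta+g)p'=O(t^{-7/8})$. Together with Claim~\ref{clm:clean}, this shows that with probability at least $0.9$,
\[
f(S)-|\{z'\in\hat F:z'\subseteq S\}|=\mathbf 1(z\in F)-\mathbf 1(z\in\hat F).
\]
We decide whether $z\in F$ by a majority vote over the samples that contain $z$. By Chernoff bounds, all votes are correct with probability at least $1-n^{-10}$.

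This proves the lemma for $\beta\ne\beta_\ell$. For $\beta=\beta_\ell$ the error so far is $m^{-\Omega(1)}$, and a majority over constantly many parallel copies reduces it to $m^{-2}$.
\end{proof}

\subsection{A Key Subroutine for Small Scales}

\begin{lemma}[Small Scales]\label{lem:small}
For every small scale $\beta$ there is a random batch of $O(m/\log\beta)$ $\CC$-queries, depending only on $V$, $m$ and $\beta$, with the following property. Consider a task of scale $\beta$ that satisfies its promise and is chosen independently of the batch. Given the answers to the batch, one more round finds $F$ with probability at least $1-m^{-2}$, using $O(M)$ queries in expectation. Even without the promise, this round takes polynomial time and never uses more than $O(\beta^{12}M)$ queries.
\end{lemma}

Throughout this subsection,
\[
\eps=1/3200,\qquad w=\beta^\eps,\qquad\tau=w^{10}\le\sqrt{\log m}.
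\]

We first show how to learn many non-adjacent pieces at once. Let $Z$ be a set of at most $\beta^8$ vertices, partitioned into \emph{pieces}. For $k=1$, the pieces are single vertices, a \emph{pattern} is any subset $H\subseteq Z$, and $f_H(S)=|H\cap S|$. For $k=2$, a \emph{pattern} is a set $H$ of edges on $Z$ that has no edge between different pieces and has rank at most $w$ on each piece, and $f_H(S)$ is the rank of $H[S]$. In both cases $f_H$ is additive over the pieces.

\begin{claim}\label{clm:local}
There are $q=O(\tau)$ sets $S_1,\dots,S_q\subseteq Z$ such that, for every pattern $H$ with $|H|\le\tau$ and every other pattern $H'$ of any size, some $i$ has $f_H(S_i)\ne f_{H'}(S_i)$. Such sets can be found in time $\poly(m)$ with probability at least $1-2^{-m}$.
\end{claim}

\begin{proof}
Take $q=400\tau/\eps$ independent $p$-samples of $Z$, where $p=1/(8w)$. We show that the following both hold with probability at least $1/2$.
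\begin{enumerate}\itemsep0em
\item[(i)] Every set of $j\le3$ vertices lies in at least $p^jq/2$ and at most $2p^jq$ samples.
\item[(ii)] Any two distinct patterns of size at most $8\tau$ are distinguished by some sample.
\end{enumerate}
Property (i) follows from Chernoff bounds, since $p^3q=\Omega(w^7)$ and there are at most $\beta^{24}$ sets to consider.

For (ii), additivity lets us assume that $H$ and $H'$ are empty on the pieces where they agree. Suppose that they differ on $j$ pieces. For a sample $S$, the difference $f_H(S)-f_{H'}(S)$ is a sum of $j$ independent terms. Each term equals $0$ with probability at least $\eta=p^2/2$, and equals some fixed value in $\{1,-1\}$ with probability at least $\eta$. This is clear for $k=1$. For $k=2$, at most $4w$ vertices of the piece are non-isolated in $H$ or $H'$. We use the event that $S$ contains none of them, and the event that it contains exactly the two endpoints of a fixed edge of $H\triangle H'$.

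In particular, the sum is zero with probability at most $1-\eta$. We may also generate each term by letting it be, with probability $2\eta$, a fair choice between those two values. If $Y\sim\mathrm{Bin}(j,2\eta)$ terms are fair choices, the bound on the central binomial coefficient shows that the sum is zero with probability at most
\[
\EX[(Y+1)^{-1/2}]\le\big(\EX[1/(Y+1)]\big)^{1/2}\le(2\eta j)^{-1/2}=8w/\sqrt j .
\]
There are at most $\beta^{300\tau}$ pairs $H,H'$ in total. A pair with $j\ge w^5$ agrees on all samples with probability at most $w^{-q}=\beta^{-400\tau}$. If $j<w^5$, then both patterns have size at most $w^7$. There are at most $\beta^{40w^7}$ such pairs, and each agrees on all samples with probability at most $e^{-\eta q}\le e^{-w^8}$. A union bound gives (ii).

Now assume (i) and (ii). Suppose that $|H|\le\tau$ and that $H'$ gives the same answers as $H$. It suffices to show that $|H'|\le8\tau$. For $k=1$, summing the answers gives $|H'|pq/2\le2\tau pq$. For $k=2$, the rank of a graph is at least its number of edges minus its number of two-edge paths. Since $H'$ has maximum degree at most $w$, it has at most $w|H'|$ such paths. Therefore
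\[
2\tau p^2q\ \ge\ \sum_if_H(S_i)\ =\ \sum_if_{H'}(S_i)\ \ge\ |H'|\big(p^2q/2-2wp^3q\big)\ =\ |H'|\,p^2q/4 .
\]

Finally, (i) and (ii) can be checked by enumeration in time $\beta^{O(\tau)}=2^{O(\sqrt{\log m}\log\log m)}$. We resample up to $m$ times until they hold.
\end{proof}

We now describe one \emph{pass}, which decides for most $k$-subsets of $U$ whether they are targets.

\paragraph{First round.}
Let $b=\lceil0.51\log m\rceil$, and give every vertex $u\in V$ an independent uniform label $\phi(u)\in\{0,1\}^b$. A \emph{cell} is the set of vertices with a given label. Choose $g=2^a$ with $m/\log\beta\le g^2<4m/\log\beta$. For $x\in\{0,1\}^a$, the \emph{group} $V_x$ is the set of vertices whose label starts with $x$. We ask for
\begin{itemize}\itemsep0em
\item the rank $r(V_x\cup V_y)$ for all $x\ne y$, and
\item a cut test between every two distinct cells whose labels have Hamming distance at most $b/3$.
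\end{itemize}
The binary entropy of $1/3$ is below $0.919$, so there are at most $2^{1.919b}=O(m^{0.98})$ cut tests. The total cost is $O(m/\log\beta)$. Two vertices are \emph{separated} if their cells were tested and the test was negative. Separated vertices are certainly non-adjacent.

\paragraph{Pieces and boxes.}
Once the task is known, we define pieces, arrange them in boxes, and attach a number $\mu$ to each box.
\begin{itemize}
\item Let $k=2$. There is a piece $P_{xy}=U\cap(V_x\cup V_y)$ for every unordered pair $\{x,y\}$ whose Hamming distance $\delta$ lies in $[0.45a,0.55a]$. Two pieces belong to the same box if they have the same sum $x+y\in\{0,1,2\}^a$. Thus a box consists of the $K=2^{\delta-1}$ antipodal pairs of a $\delta$-dimensional subcube. Put $\mu=4KM/g^2$. As $M>g^2/4$, we have $\mu\ge K\ge m^{0.2}$.
\item Let $k=1$. The pieces are the single vertices of $U$. Two pieces belong to the same box if their labels agree on the first $b'=b-\lfloor b/3\rfloor$ bits. Put $\mu=M/2^{b'}$, which is at least $m^{0.14}$.
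\end{itemize}
In both cases the pieces of a box are disjoint, and the expected number of targets inside the pieces of a box is at most $\mu$. There are at most $m$ boxes, and their values $\mu$ sum to at most $2M$.

\paragraph{Bins and trimming.}
Each box gets $B=\lceil100\mu/\tau\rceil\ge m^{0.1}$ bins. Each piece joins two bins of its box, chosen uniformly and independently. The \emph{companions} of a piece are the vertices of the other pieces that share a bin with it. We \emph{trim} all pieces simultaneously by the following rules, which refer to the pieces before trimming.
\begin{enumerate}\itemsep0em
\item[(T1)] For $k=2$, empty the piece $P_{xy}$ if $r(V_x\cup V_y)>w$.
\item[(T2)] Empty a piece if one of its bins has more than $\beta^8$ vertices.
\item[(T3)] Delete a vertex from a piece unless it is separated from every companion of that piece.
\end{enumerate}
A $k$-set is \emph{covered} if it lies inside a trimmed piece. The algorithm knows which sets are covered before it starts the second round.

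\paragraph{Second round.}
For each bin, let $Z$ be the union of its trimmed pieces, and evaluate $f$ on the sets given by Claim~\ref{clm:local}. This costs $O(\tau B)=O(\mu)$ queries per box, and $O(M)$ in total.

\begin{claim}\label{clm:decode}
With probability at least $1-m^{-3}$, the pass determines in polynomial time which covered sets are targets.
\end{claim}

\begin{proof}
By (T3), there are no edges between different trimmed pieces of a bin. By (T1) and (T2), the targets in its set $Z$ form a pattern $H$ to which Claim~\ref{clm:local} applies. Moreover, $f=f_H$ on subsets of $Z$. For $k=1$ this holds because $Z$ is an independent set.

The decoder repeatedly visits the bins. At each bin it subtracts from the answers the contributions of the pieces it has already solved. This gives the answers for the restriction of $H$ to the unsolved pieces. It then searches, in time $\beta^{O(\tau)}$, for a pattern of size at most $\tau$ with these answers. By Claim~\ref{clm:local}, any pattern it finds is correct. So the decoder makes no mistakes, and it solves a bin whenever the unsolved pieces of the bin contain at most $\tau$ targets.

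Give each untrimmed piece the weight $\min(w^2,\text{number of targets in the piece})$. This bounds the number of targets in the trimmed piece and does not depend on the choice of bins. The expected weight of a box is at most $\mu$. For $k=1$ this weight is binomial. For $k=2$ the weights of the pieces in a box are nondecreasing functions of disjoint sets of the balls-and-bins indicators $\mathbf 1(u\in V_x)$. Such variables are negatively associated, so the Chernoff bound applies to their sum \cite{DR98}. In both cases, a box has weight above $2\mu$ with probability at most $\exp(-\mu/(3w^2))$.

If the weight is at most $2\mu\le\tau B/50$, then Lemma~\ref{lem:peel} with $W=w^2$ shows that the whole box is solved, except with probability $B^{-49}\le m^{-4.9}$. Take a union bound over the boxes and over the calls to Claim~\ref{clm:local}.
\end{proof}

\begin{claim}\label{clm:cover}
Every fixed $k$-set $z\subseteq U$ is covered with probability at least $1-w^{-1/2}$.
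\end{claim}

\begin{proof}
Condition on the labels of $z$. For $k=2$, let $x,y$ be their prefixes of length $a$. By Hoeffding's inequality, their distance $\delta$ lies in $[0.45a,0.55a]$ except with probability $m^{-\Omega(1)}$. Assume this and let $P=P_{xy}$. For $k=1$, let $P=z$.

Each vertex of $U\setminus z$ is a companion of $P$ with probability at most $\tau/M^{1/k}$. For $k=1$, the probability is at most $2^{-b'}\cdot4/B\le\tau/M$. For $k=2$, it is at most
\[
\frac{2K}g\cdot\frac4B\le\frac{\tau g}{50M}\le\frac\tau{\sqrt M}.
\]
By \eqref{eq:task}, the expected number of companions is at most $\tau\beta^6$. We now go through the three rules.

\emph{Rule (T1).} The expectation of $e(V_x\cup V_y)$ is at most $1+4\Delta/g+4m/g^2\le6\log\beta$. So the rule applies with probability at most $(6\log\beta)/w$.

\emph{Rule (T2).} The bins of $P$ contain only $P$ and its companions. For $k=2$, we have $\EX|P|\le2+2|U|/g\le\beta^5$. So the two bins have at most $\beta^7$ vertices in expectation, and the rule applies with probability at most $1/\beta$.

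\emph{Rule (T3).} Some companion is adjacent to a vertex of $z$ with probability at most $k\Delta\tau/M^{1/k}\le2\tau/\sqrt\beta$. Next fix $u\in z$ and a non-neighbor $u'\in U\setminus z$ of $u$, and condition on $u'$ being a companion. We show that $u$ and $u'$ are separated with probability $1-m^{-\Omega(1)}$.

First, their cells are tested with probability $1-m^{-\Omega(1)}$. For $k=1$, their labels differ only in the last $\lfloor b/3\rfloor$ bits, and are equal with probability $2^{-\lfloor b/3\rfloor}$. For $k=2$, the prefix of $u'$ is uniform on the subcube of the box with $x$ and $y$ removed. Since $\delta\le0.28\log m$, this prefix is within distance $0.15\log m$ of $x$ except with probability $m^{-\Omega(1)}$. There are $b-a\le0.02\log m$ further bits, and $0.17\log m\le b/3$.

Now condition also on a label of $u'$ for which the cells are tested. For $k=2$, the other vertex of $z$ lies in neither cell. All labels outside $z\cup\{u'\}$ are still independent and uniform. So the two cells are joined by an edge with probability at most $2\Delta2^{-b}+2m2^{-2b}=O(m^{-0.01})$.

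Summing over $u$ and $u'$, the probability that $z$ is not covered is at most
\[
m^{-\Omega(1)}+\frac{6\log\beta}w+\frac1\beta+\frac{2\tau}{\sqrt\beta}+\tau\beta^6m^{-\Omega(1)}\le w^{-1/2},
\]
where we used $\beta_1\le\beta<\log^{160}m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Run $24/\eps$ independent passes in parallel. Their first rounds form the batch. In the second round, also evaluate $f(z)$ for every $k$-set $z\subseteq U$ that no pass covers. This shows whether $z$ is a target. By \eqref{eq:task} there are at most $|U|^k\le\beta^{12}M$ sets $z$. By Claim~\ref{clm:cover}, each is left uncovered with probability at most $w^{-12/\eps}=\beta^{-12}$. So these evaluations number at most $M$ in expectation. Correctness follows from Claim~\ref{clm:decode}.
\end{proof}

\subsection{Details of the Two Round Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
In the first round we ask the queries of Lemma~\ref{lem:profile} and, independently, the batch of Lemma~\ref{lem:small} for every small scale. Since $\log\beta_i$ doubles with $i$, the cost is
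\[
O(m^{0.9}\log n)+\sum_iO(m/\log\beta_i)=O\Big(\frac{m\log n}{\log m}\Big).
\]
Using the estimates $d_v$, partition $V$ into the classes
\[
U_0=\Big\{v:d_v>\frac{\sqrt m}{\beta_1}\Big\},\qquad
U_i=\Big\{v:\frac{\sqrt m}{\beta_{i+1}}<d_v\le\frac{\sqrt m}{\beta_i}\Big\}\ \ (1\le i\le\ell),\qquad
U_{\ell+1}=\Big\{v:d_v\le\frac{\sqrt m}{\beta_{\ell+1}}\Big\}.
\]
Write $U_{<i}=U_0\cup\dots\cup U_{i-1}$. Every $v\notin U_{\ell+1}$ has $d_v>2m^{0.4}$. So if Lemma~\ref{lem:profile} succeeds, then
\begin{equation}\label{eq:check}
\sum_{v\notin U_{\ell+1}}d_v\le80m
\qquad\text{and}\qquad
\sum_{i=1}^\ell\sum_{v\in U_{<i}}D(v,U_{i+1})\le3m+480\ell m^{0.95}\le4m .
\end{equation}
The algorithm gives up if \eqref{eq:check} fails. Otherwise $|U_{<i}|\le80\beta_i\sqrt m$ for all $i\le\ell+1$.

In the second round we query all pairs inside $U_0\cup U_1$. There are $O(\beta_2^2m)=O(m)$ of them. For each $1\le i\le\ell$ we also solve the following tasks of scale $\beta_i$, using Lemma~\ref{lem:large} or Lemma~\ref{lem:small}.
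\begin{itemize}
\item One pair task with $U=U_i\cup U_{i+1}$. We take $M=\min(m,\ m/\log\beta_i+\sum_{u\in U}d_u)$ if $i<\ell$, and $M=m$ if $i=\ell$.
\item For every $v\in U_{<i}$, a star task with center $v$, set $U=U_{i+1}$, and $M=\min(m,\ \sqrt m/\beta_i^{3/2}+D(v,U_{i+1}))$.
\end{itemize}
For $i<\ell$ we have $|U|\le|U_{<i+2}|\le80\beta_i^4\sqrt m$, so these are tasks as defined. They depend only on the output of Lemma~\ref{lem:profile}, so they are independent of the batches. If that lemma succeeds, all promises hold.

These queries account for every pair of vertices. Indeed, take a pair with endpoints in $U_j$ and $U_{i+1}$, where $j\le i+1$ and $i\ge1$. If $j\ge i$, it belongs to the pair task of scale $\beta_i$. If $j<i$, it belongs to a star task of that scale. There are at most $m^{0.6}$ tasks, so the total error probability is at most $(m^{0.6}+1)m^{-2}\le\frac1{10m}$.

By \eqref{eq:check}, the sum of the values $M$ over all tasks is at most
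\[
m+160m+4m+\sum_i\Big(\frac m{\log\beta_i}+\frac{80m}{\sqrt{\beta_i}}\Big)=O(m).
\]
So if Lemma~\ref{lem:profile} succeeds, the second round has $O(\frac{m\log n}{\log m})$ queries in expectation. If it fails, which has probability at most $m^{-2}$, the cost is larger by at most a factor $\poly\log m$. This does not change the expected cost asymptotically. All steps take polynomial time.
\end{proof}

\section{Non-Adaptive Algorithm}\label{sec:one}

The plan is to find $O(m)$ vertices that include all non-isolated ones, and in parallel to ask $O(m^2)$ queries that determine the edges among them. Only the cost of the first part depends on $n$.

\begin{lemma}\label{lem:support}
There is a non-adaptive polynomial time algorithm with $O(\frac{m\log n}{\log m})$ $\CC$-queries that, with probability $1-O(m^{-0.2})$, outputs a set $\hat V$ of $O(m)$ vertices containing every non-isolated vertex.
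\end{lemma}

\begin{proof}
Run Lemma~\ref{lem:profile} and put every $v$ with $d_v>2m^{0.4}$ in $\hat V$. This adds only non-isolated vertices, including all those of degree above $2m^{0.4}$.

For the rest, let $g=\lceil m^{0.6}\rceil$ and give each vertex an independent uniform time $\theta(u)\in[g]$. Put $A_j=\{u:\theta(u)=j\}$ and $T_j=\{u:\theta(u)<j\}$. Let $\Gamma_j$ be the simple bipartite graph that joins each $u\in A_j$ to the components of $G[T_j]$ that meet $N(u)$. Let $c_u$ be the degree of $u$ in $\Gamma_j$. Call $j$ \emph{bad} if $G[A_j]$ has an edge or $\Gamma_j$ has a cycle. If $j$ is not bad, then
\[
r(T_j\cup X)-r(T_j)=\sum_{u\in X}c_u\qquad\text{for all }X\subseteq A_j .
\]
For every $j$, apply Lemma~\ref{lem:coin} to these sums with $\kappa=\lceil5m^{0.4}\rceil$, noting that $c_u\le m\le\kappa^3$. Add the support of the output to $\hat V$. Do the same with the order of time reversed. This adds $O(g\kappa)=O(m)$ vertices and costs $O(\frac{m\log n}{\log m})$ queries.

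Call $j$ \emph{critical} for $u$ if two neighbors of $u$ lie in different components of $G[T_j\setminus\{u\}]$ and in the same component of $G[T_{j+1}\setminus\{u\}]$. Consider the number of components of $G[T_j\setminus\{u\}]$ that meet $N(u)$. From $j$ to $j+1$ it grows by at most $|N(u)\cap A_j|$, and by at most one less if $j$ is critical. Hence at most $\deg(u)$ times are critical for $u$. These times do not depend on $\theta(u)$, so $\theta(u)$ is critical for $u$ with probability at most $\deg(u)/g$.

If a cycle of $\Gamma_j$ passes through $u\in A_j$, then $j=\theta(u)$ is critical for $u$. So the expected number of bad times is at most $m/g+\sum_u\deg(u)/g\le3m/g$. This bound holds for every graph with at most $m$ edges.

Now fix $u$ with $1\le\deg(u)\le2m^{0.4}$. If $\theta(u)$ is bad, then it is bad for the graph $G-u$, or it is the time of a neighbor of $u$, or it is critical for $u$. The bad times of $G-u$ are independent of $\theta(u)$. So $\theta(u)$ is bad with probability at most
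\[
3m/g^2+2\deg(u)/g=O(m^{-0.2}).
\]
The same holds for the reversed order. By a Chernoff bound, $A_{\theta(u)}$ has at most $\kappa$ non-isolated vertices except with probability $\exp(-\Omega(m^{0.4}))$. If $\theta(u)$ is not bad, then $u$ has a neighbor with a different time, so $c_u\ge1$ in one of the two orders. Thus $u$ is added with probability $1-O(m^{-0.2})$. Six independent repetitions and a union bound over at most $2m$ vertices finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
If $m\ge n$, query all pairs. Otherwise run Lemma~\ref{lem:support}, and independently make the following tests. Let $h=\lfloor\frac12\log m\rfloor$ and $x_i=m/2^i$ for $0\le i\le h$. For all $0\le i,j\le h$, make $\lceil C(i+j+1)x_ix_j\rceil$ cut tests, where $C$ is a large constant. In each test, every vertex independently joins $S$ with probability $1/(8x_j)$, joins $T$ with probability $1/(8x_i)$, and otherwise joins neither. The number of tests is $O(m^2\sum_{i,j}(i+j+1)2^{-i-j})=O(m^2)$. Output the pairs inside $\hat V$ that do not lie on opposite sides of any negative test.

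Condition on the success of Lemma~\ref{lem:support}. Then every edge is output. Give $u\in\hat V$ the largest index $i\le h$ with $\deg(u)\le x_i$. At most $4\cdot2^i$ vertices have an index $i<h$, and $O(m)=O(4^h)$ have index $h$. Let $u,v$ be non-adjacent with indices $i,j$, and consider a test for $(i,j)$. Given $u\in S$ and $v\in T$, there is an edge between $S$ and $T$ with probability at most $\frac18+\frac18+\frac{2m}{64x_ix_j}\le\frac12$. So each such test rules out $uv$ with probability at least $1/(128x_ix_j)$. The expected number of non-edges in the output is therefore at most
\[
\sum_{i,j}O(4^{i+j})\,e^{-C(i+j+1)/128}\le0.01 . \qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:lb}

\subsection{Tightness for Every Number of Rounds}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
The upper bounds are Theorems~\ref{thm:two} and~\ref{thm:one}. By \cite[Theorem 1.2]{BMSX25}, for $m<\binom n2$ every adaptive algorithm with success probability at least $1/2$ makes $\Omega(\frac{m\log n}{\log m})$ $\CC$-queries in expectation, even if it is given $m$.

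For one round, we apply the construction of \cite[Theorem 1.3]{BMSX25} to a fixed set $V'$ of $n'=\min(n,\lfloor m/2\rfloor+1)$ vertices. For distinct $u,v\in V'$, join both to all other vertices of $V'$, and either include the edge $uv$ or not. Both graphs have at most $m$ edges, and they give the same answer to $S$ unless $S\cap V'=\{u,v\}$. An algorithm that succeeds on both with probability $2/3$ must ask such a query with probability at least $1/3$. Summing over the pairs gives at least $\frac13\binom{n'}2=\Omega(\min(m,n)^2)$ queries in expectation.
\end{proof}

\subsection{Lower Bound When the Second Round Checks Pairs}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
We may assume that $m$ is large. Let $Q$ be six times the bound on the expected number of queries, and stop the algorithm if it would exceed $Q$ queries. It still succeeds with probability at least $1/2$.

Let $\mathcal A$ consist of $\log^2m$ and its repeated squares up to $m^{0.1}$, so $|\mathcal A|=\Omega(\log\log m)$. For $\alpha\in\mathcal A$, choose a uniform set $X\subseteq V$ of size $\lfloor\sqrt{m\alpha}\rfloor$. Make each pair in $X$ an edge independently with probability $1/\alpha$. With probability $1-o(1)$, the resulting graph $G$ has between $m/3$ and $m$ edges.

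Let $\omega$ be the random tape of the algorithm and $\hat G$ its output. The event that $\hat G=G$ and $G$ has at least $m/3$ edges has probability at least $0.4$. If $G$ and $\hat G$ were independent given $X$ and $\omega$, it would have probability at most $\alpha^{-m/3}$. By the data processing inequality for relative entropy,
\[
I(G;\hat G\mid X,\omega)\ \ge\ 0.4\cdot\frac m3\log\alpha-1\ \ge\ \frac m8\log\alpha .
\]

This information is at most the conditional entropy of the answers. The second round contributes at most $Q$ bits. For a first-round query $S$, put $y_S=m(|S|/n)^2$. Then $\EX[r(S)]\le\EX[e(S)]\le y_S$, so the answer has entropy at most $\log(1+y_S)+2$.

Suppose that $y_S>\alpha^3$. Then $\EX|S\cap X|\ge(1-o(1))\alpha^2$, so $j=|S\cap X|$ is at least $\alpha^2/2$ except with probability $m^{-2}$. Given such a $j\le m$, the graph $G[S\cap X]$ is disconnected with probability at most $\sum_{1\le i\le j/2}j^ie^{-ij/(2\alpha)}\le m^{-2}$, because $\alpha\ge\log^2m$. If it is connected, then $r(S)=j-1$, which is determined by $X$. So such an answer has entropy at most $2$ given $X$. We conclude that
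\[
\frac m8\log\alpha\ \le\ 3Q+\EX_\omega\sum_{S:\,y_S\le\alpha^3}\log(1+y_S),
\]
where the sum is over first-round queries.

These queries do not depend on $\alpha$. Divide by $\log\alpha$ and sum over $\alpha\in\mathcal A$. As $\log\alpha$ doubles at each step, $\sum_\alpha1/\log\alpha\le1$, and each query $S$ contributes
\[
\sum_{\alpha:\,\alpha^3\ge y_S}\frac{\log(1+y_S)}{\log\alpha}\le8 .
\]
Hence $m|\mathcal A|/8\le11Q$, and so $Q=\Omega(m\log\log m)$.
\end{proof}

\section{Conclusion and Open Questions}

When a bound on the number of edges is given, the bounded-error $\CC$-query complexity of graph reconstruction is now known up to constant factors for every number of rounds. Rounds beyond the second do not help. The second round helps by more than a constant factor exactly when $\min(m,n)^2$ grows faster than $\frac{m\log n}{\log m}$.

Our first round relies on the graph being independent of the random labels. An adversary who knew the labels could place an edge across every cut test between cells, using only $o(m)$ edges.

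\begin{question}[Randomness]
Is there a deterministic, or even a zero-error, two-round algorithm with $O(\frac{m\log n}{\log m})$ $\CC$-queries?
\end{question}

Both of our algorithms also use $m$ to choose their first queries.

\begin{question}[Unknown number of edges]
What is the trade-off between rounds and $\CC$-queries when no bound on $|E|$ is given and the cost is measured in terms of $n$ and $|E|$?
\end{question}

\end{document}
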